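\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\APX}{\mathcal{REV}}
\newcommand{\FS}{\mathcal{FS}}
\newcommand{\cH}{\mathcal H}

\title{Conditionally Tight Lower Bounds for\\ Bidding-based Vehicle Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the bidding-based model of one-way vehicle sharing of Chow, Yu and Pavone. It has $C$ vehicles, $S$ stations, $T$ periods and time-varying Poisson requests, and a vehicle moves only when it is rented. Its dynamic program has order $S^C$ states per period. We ask how much computation can be saved by settling for a fraction $\rho$ of the optimal revenue. Assuming the Strong Exponential Time Hypothesis, we determine the best exponent of $S$, up to factors polynomial in $T$, when $C\ge 2$ is fixed and both the trip durations and the number of request types per station and period are bounded. If the duration of a trip is determined by its origin, destination and departure time, the exponent is $\lceil\rho C\rceil$ for every $\rho>1/C$. It is attained by operating $\lceil\rho C\rceil$ vehicles and parking the rest, and the lower bound holds even when all bids are identical. If customers on the same route may ask for different durations, the model's price-to-travel-time ranking raises the exponent to $C$ for every $\rho>0$. When $C$ is part of the input, approximation within a factor $C^{1-\epsilon}$ is PSPACE-hard, under polynomial-time reductions if negative bids are allowed and under quasi-polynomial-time reductions if all bids are identical. The hard instances have many more stations than vehicles.
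\end{abstract}

\section{Introduction}
In a one-way vehicle sharing system, each accepted rental also decides where a vehicle will be available next. Chow, Yu and Pavone \cite{CYP} proposed to run such a system through bids. Customers state a destination, a duration and a fare, which may be negative. The operator ranks the bids by a price-to-travel-time function and chooses how many to accept on each route. The goal is to maximize revenue subject to a lower bound on vehicle utilization. Their two-phase dynamic programming (DP) and $Q$-learning algorithms first treat the utilization constraint and then the revenue.

Both phases keep a table indexed by the positions of all vehicles, so with $C$ vehicles and $S$ stations the table has at least $S^C$ entries. The authors suggest function approximation as a way to reach larger systems, and leave convergence rates open. This raises the question of how much faster \emph{any} algorithm can be if it only has to secure a fraction of the optimum.

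\emph{Literature Review}: For time-invariant demand and long-run average objectives, good approximations are known. Static pricing achieves a fraction $C/(C+S-1)$ of the optimum when travel is instantaneous \cite{WJ,BFL}. Elmachtoub and Shi \cite{ES} recently proved a guarantee of $1/2$ for all $C$ and $S$ and general travel times. They point to systems with far more locations than vehicles as a motivation. That is also the regime of the present paper, but here, as in \cite{CYP}, demand varies over time.

The closest lower bounds concern online matching, where each vehicle is used once. Papadimitriou, Pollner, Saberi and Wajc \cite{PPSW} showed that the optimal online policy is PSPACE-hard to approximate within some constant close to one, and gave a $0.51$-approximation. Teng and Yang \cite{TY} proved APX-hardness for i.i.d.\ arrivals. APX-hardness is also known for pricing a deterministic vehicle sharing scenario \cite{Was}, and exact control of multiclass queueing networks is intractable \cite{PT}. A separate line of work studies deterministic policies in constrained Markov decision problems with explicitly listed states \cite{Fei,McM}. There the difficulty comes from the constraint, whereas ours remains when the constraint is dropped. We know of no earlier super-constant inapproximability result, and no tight running-time bound, for dispatching identical vehicles to independent Poisson requests.

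\emph{Contributions}: This paper has three main results. The first two assume the Strong Exponential Time Hypothesis (SETH), fix $C\geq2$, and ignore factors polynomial in the horizon. Their matching upper bounds concern revenue without a binding utilization constraint, with bounded durations and a bounded number of request types per station and period.
\begin{itemize}
\item Suppose that durations are determined by route and departure time. Then securing a fraction $\rho>1/C$ of the optimal revenue takes time $S^{\lceil\rho C\rceil-o(1)}$, even if all customers bid the same fare for trips of the same length. Exact DP on $\lceil\rho C\rceil$ vehicles, with the others parked, attains this exponent.
\item Suppose that durations on a route may differ. Then, because of the ranking rule, securing \emph{any} fixed positive fraction takes time $S^{C-o(1)}$. One request type of duration two is enough to cause this.
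\item When $C$ is part of the input, approximation within a factor $C^{1-\epsilon}$ is PSPACE-hard, on instances where a single vehicle achieves the factor $C$. The reduction takes polynomial time with negative bids, and quasi-polynomial time with identical bids.
\end{itemize}
For example, take the fleet size $C=15$ used in the experiments of \cite{CYP} and let the network grow. A $50\%$ guarantee has exponent $8$ with identical bids, and a $1\%$ guarantee has exponent $15$ with durations in $\{1,2\}$. The running-time bounds also apply to the feasibility question of the first phase and, under randomized SETH, to learning algorithms. Our proofs do not use the optimality or convergence claims of \cite{CYP}.

The main construction is a \emph{filter}: a demand pattern that lets the whole fleet through if a given formula is true, and strands all but a few vehicles otherwise. It draws on several known ideas. These are series-parallel amplification \cite{MS,Val}, splitting the variables of a formula into blocks \cite{Wil,PW}, distributing a computation over several automata \cite{Koz,OW}, testing constraints by rare random events \cite{PPSW}, pairwise independent hashing \cite{CW}, and the protocol behind $\mathrm{IP}=\mathrm{PSPACE}$ \cite{Sha,She}. The main text gives the statements and the filter. All proofs are in the appendix.

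\section{Mathematical Model}\label{sec:model}
In this section we recall the model of \cite{CYP} and state the computational problems.

\subsection{General Model and Problem Data}
There are $C$ vehicles, $S$ stations and periods $t=0,\dots,T$. A \emph{request type} $(t,j,j',\mathbf T,\mathbf F)$ consists of a period $t<T$, an origin $j$, a destination $j'\ne j$, an integer duration $1\le\mathbf T\le\overline T$ and a fare $\mathbf F$. The numbers of requests of the different types are independent Poisson variables. This is the model of \cite{CYP} with finitely supported bid distributions and no round trips. An instance lists the initial state of the fleet and the types that have positive rates. We write $\Delta$ for the largest number of listed types with the same $(t,j)$.

An instance has \emph{fixed durations} if types with the same $(t,j,j')$ have the same duration. It is a \emph{unit instance} if every type has $\mathbf T=\mathbf F=1$ and $\Delta\le2$.

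\subsection{Decisions and State Dynamics}
The state of vehicle $i$ is its destination $q^i_t$ and its remaining travel time $\tau^i_t$. It is idle when $\tau_t^i=0$. In period $t$ the operator sees the current requests. For each route $(j,j')$ it chooses how many idle vehicles at $j$ to send to $j'$, up to the number of requests on that route. These vehicles go to the customers of highest rank on the route. The rank is $\mathbf F/\mathbf T$ if $\mathbf F\ge0$ and $\mathbf F\mathbf T$ otherwise, and ties are broken by a fixed order of the types.

A vehicle rented in period $t$ has $\tau_{t+1}=\mathbf T$. The remaining time then drops by one per period, so the vehicle is idle again in period $t+1+\mathbf T$. An idle vehicle that is not rented stays where it is. A policy $\mu$ may be randomized and may depend on all past and current requests.

\subsection{Revenue and Utilization}
Let $J(\mu)$ be the expected sum of the accepted fares, and let $U(\mu)=\E\sum_{t,i}\tau^i_t$. The utilization constraint of \cite{CYP} is, after rescaling, $U(\mu)\ge\overline U$ for a given threshold $\overline U$. Put
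\[
J^*=\max_\mu J(\mu),\qquad U^*=\max_\mu U(\mu).
\]
Thus $J^*$ is the value of the constrained problem when $\overline U=0$, and the constrained problem is feasible exactly when $U^*\ge\overline U$. By backward induction, each maximum is attained by a deterministic policy that depends only on the period, the fleet state and the current requests.

\subsection{Problem Formulation}
For $\rho\in(0,1]$ we consider the following relaxations of the two phases.
\begin{quote}{\bf Problem $\APX(\rho)$} -- Compute a number $v$ with $\rho J^*\le v\le J^*$.\end{quote}
\begin{quote}{\bf Problem $\FS(\rho)$} -- Given $\overline U>0$, distinguish $U^*\ge\overline U$ from $U^*<\rho\overline U$.\end{quote}
A \emph{$\rho$-controller} is a randomized algorithm that reads the instance, makes the decisions online, and earns at least $\rho J^*$ in expectation. Its running time includes all preprocessing, simulation and training.

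SETH \cite{IP} states that for every $\epsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\epsilon)n})$. Randomized SETH states the same for bounded-error randomized algorithms.

\section{Sub-Fleet Dynamic Programming and Its Optimality}\label{sec:results}
In this section we first give a simple way to trade revenue for time, and then state the matching lower bounds.

\subsection{Upper Bound: Parking Most of the Fleet}
The following result is a standard averaging argument combined with backward induction.

\begin{theorem}[Sub-Fleet DP]\label{thm:upper}
Fix $k$, $\Delta$ and $\overline T$. For instances with fixed durations and $C\ge k$, a policy with revenue at least $(k/C)J^*$, together with its revenue, can be computed in $O(TS^k+C^k)$ arithmetic operations. For $C=k$ the assumption of fixed durations is not needed. The same statements hold for utilization.
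\end{theorem}
Here the evaluation of a Poisson probability counts as one operation. If fares are bounded by $\overline F\ge1$ in absolute value, $O(\log(T\overline F/\xi))$ bits of precision give additive error $\xi$.

\subsection{Lower Bounds}
Our first main result says that the exponent in Theorem \ref{thm:upper} cannot be improved at any level of approximation.

\begin{theorem}[Identical Bids]\label{thm:unit}
Assume SETH. Fix $C\ge2$, $\rho\in(1/C,1]$, $\epsilon>0$ and $b\ge0$. No algorithm solves $\APX(\rho)$ on unit instances with $C$ vehicles in time $O(S^{\lceil\rho C\rceil-\epsilon}\,T^b)$.
\end{theorem}

If the operator could choose which customers to serve, the proof of Theorem \ref{thm:upper} would work without fixed durations. Under the ranking rule, however, a desirable customer can be reached only after other vehicles have absorbed all customers of higher rank. This removes the trade-off altogether.

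\begin{theorem}[Ranked Bids]\label{thm:rank}
Assume SETH. Fix $C\ge2$, $\rho\in(0,1]$, $\epsilon>0$ and $b\ge0$. No algorithm solves $\APX(\rho)$ on instances with $C$ vehicles in time $O(S^{C-\epsilon}\,T^b)$. This holds even if $\Delta\le2$, one type has $(\mathbf T,\mathbf F)=(2,3)$, and all other types have $\mathbf T=\mathbf F=1$.
\end{theorem}

When the fleet size is part of the input, the case $k=1$ of Theorem \ref{thm:upper} is essentially the best that polynomial time allows.

\begin{theorem}[Large Fleets]\label{thm:pspace}
For every fixed $\epsilon\in(0,1)$, problem $\APX(C^{-(1-\epsilon)})$ is PSPACE-hard
\begin{itemize}
\item[(a)] under polynomial-time reductions, on instances with $\Delta\le2$, all durations equal to one, and polynomially bounded integer fares of both signs;
\item[(b)] under reductions that run in time $n^{O(\log n)}$, on unit instances.
\end{itemize}
\end{theorem}

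The same instances give bounds for the feasibility phase and for learning.

\begin{corollary}[Feasibility and Learning]\label{cor}
Theorems \ref{thm:unit}, \ref{thm:rank} and \ref{thm:pspace}(b) hold with $\FS$ in place of $\APX$. Under randomized SETH, the bounds of Theorems \ref{thm:unit} and \ref{thm:rank} hold for the running time of $\rho$-controllers. There is no polynomial-time $C^{-(1-\epsilon)}$-controller for the instances of Theorem \ref{thm:pspace}(a) unless $\mathrm{PSPACE}=\mathrm{BPP}$.
\end{corollary}

\section{The Fleet Filter}\label{sec:filter}
In this section we build the hard instances. There are three obstacles. First, Poisson demand offers no reliable arcs of capacity one, since a route that almost surely has a customer almost surely has several. Second, vehicles are interchangeable and interact only by competing for customers. Third, the operator may abandon any part of the fleet, so every sufficiently large set of remaining vehicles must face a hard problem. The three steps below address these obstacles.

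\subsection{Networks}
A \emph{network} is a directed graph with out-degree at most two whose nodes have levels $0,1,2,\dots$, such that every arc leads to a higher level. Its \emph{depth} is the largest level. Arcs have fares and independent random capacities. An arc of infinite capacity is called \emph{free}; this refers to its capacity and not to its fare.

Initially $C$ \emph{tokens} sit at a source node. At step $\ell$ the capacities of the arcs that leave level $\ell$ are revealed, and the tokens on that level may move along these arcs within their capacities. A token that does not leave its node at that step is \emph{stranded} and never moves again. The value of the network is the largest expected total fare.

\begin{lemma}[Embedding]\label{lem:embed}
Consider a network with $S$ nodes whose arcs are free or Poisson and whose fares are at most $\overline F\ge1$ in absolute value. Create one station per node. For each arc from a node of level $\ell$, create a type in period $2\ell$ with duration one and with the fare and rate of the arc. Use a rate $\Lambda=O(C+\log(S\overline F))$ for the free arcs, and let $T$ be twice the depth. For a suitable such $\Lambda$:
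\begin{itemize}
\item every policy of this instance can be imitated by a randomized policy of the network;
\item every policy of the network can be followed in the instance, at no smaller revenue, outside an event of probability at most $1/(2CS\overline F)$.
\end{itemize}
In particular, $J^*$ is at most the value of the network and at least that value minus one.
\end{lemma}

\subsection{Step 1: Reliable Gates from Poisson Demand}
A \emph{$\theta$-gate} is a network with an entrance node and an exit node that has the following two properties.
\begin{itemize}
\item[(G1)] A single token at the entrance can be brought to the exit with probability at least $1-\theta$.
\item[(G2)] With probability at least $1/10$, the capacities do not allow two tokens to travel from the entrance to the exit.
\end{itemize}
A single Poisson arc cannot have both properties when $\theta$ is small. Alternating parallel and series composition achieves them.

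\begin{lemma}[Poisson Gates]\label{lem:gate}
For $\theta\in(0,1/2)$, a $\theta$-gate with $2^{O(\log^2(1/\theta))}$ nodes can be constructed in time $2^{O(\log^2(1/\theta))}$. Each of its arcs is free or Poisson with rate $3$.
\end{lemma}

\subsection{Step 2: Encoding Formulas by Clashes}
A \emph{game} $\Gamma$ with $m\ge2$ \emph{roles} consists of disjoint layered graphs $G_1,\dots,G_m$ with layers $0,\dots,L$, where $L\geq1$. We write $|\Gamma|$ for the total number of nodes. Each graph has one node in layer $0$. Each node before layer $L$ has one or two arcs to the next layer, at least one of which is free. The arcs that are not free are called \emph{chance arcs}. They have independent Poisson capacities and occur only in $G_1$. Some nodes are \emph{marked}.

One token starts in each graph, and the token in $G_1$ is called the \emph{head}. At each step the chance arcs that leave the current layer are revealed, and a single player moves every token along an arc of positive capacity. A \emph{clash} occurs if the head and another token are on marked nodes of the same layer. Let $\val(\Gamma)$ be the largest probability of avoiding a clash.

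\begin{lemma}[Hard Games]\label{lem:game}
\leavevmode
\begin{itemize}
\item[(a)] Fix $m\ge2$ and $w$. From a $w$-CNF formula with $n$ variables one can construct, in time $2^{n/m}\poly(n)$, a game with $m$ roles and $L=\poly(n)$. Its value is $1$ if the formula is satisfiable and $0$ otherwise.
\item[(b)] From a quantified Boolean formula of length $n$ one can construct a game in time $\poly(n)$. Its value is at least $1-\poly(n)e^{-n}$ if the formula is true and at most $1/2$ otherwise.
\end{itemize}
\end{lemma}

\subsection{Step 3: Turning Clashes into Stranded Vehicles}
The filter has $C$ lanes, and it repeatedly assigns roles to them. Write $[C]=\{1,\dots,C\}$. For $m-1\le k<C$, a family $\cH$ of maps $h:[C]\to[m]$ is \emph{$k$-covering} if $|h^{-1}(1)|=1$ for all $h\in\cH$, and every set of $k+1$ lanes is mapped onto $[m]$ by some $h\in\cH$.

\begin{lemma}[Covering Families]\label{lem:cover}
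If $C>k=m-1$, there is a $k$-covering family of size at most $2^C$. If $C>k=2m^2$, a $k$-covering family of size at most $4C^3$ can be constructed in time $\poly(C)$.
\end{lemma}

Fix a game $\Gamma$, a $k$-covering family $\cH$ and a rational $\eta\in(0,1)$. Put
\[
W=|\cH|(L+1)(C-1),\qquad \theta=\Big(\frac{\eta^2}{1200\,CW}\Big)^3 ,
\]
and fix a $\theta$-gate with $g$ nodes. Since $1200/160>e^2$, we can choose integers $\lambda$ and $R$ such that $\delta=e^{-\lambda}$ satisfies
\begin{equation}\label{eq:param}
\frac{\eta^2}{1200\,CW}\le\delta\le\frac{\eta^2}{160\,CW},\qquad
\frac{20C}{\eta\delta^2}\le R\le\frac{40C}{\eta\delta^2}.
\end{equation}
The filter has \emph{hub} nodes $0,\dots,R$. Hub $0$ is the source and hub $R$ is the \emph{sink}. Consecutive hubs are joined by independent copies of the following \emph{round}.
\begin{itemize}
\item \emph{Entry.} A binary tree of free arcs leads from the hub to the entrances of $C$ gates, one for each lane.
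\item \emph{Plays.} For each $h\in\cH$ in turn, lane $x$ receives its own copy of $G_{h(x)}$. Free arcs lead from the exit of the lane's gate to the start of its first copy, and from the last layer of each copy to the start of the next. From the last layer of the final copy they lead to the next hub.
\item \emph{Tests.} In these copies each node $v$ is replaced by a path $v_0\to\dots\to v_{C-1}$. Arcs into $v$ now enter $v_0$, and arcs out of $v$ leave $v_{C-1}$. In the play for $h$, let $x_0$ be the lane with role $1$ and let $x_1,\dots,x_{C-1}$ be the other lanes. Test $(h,\ell,i)$ consists of the arcs $v_{i-1}\to v_i$ with $v$ in layer $\ell$ of this play. Such an arc is free unless $v$ is marked and lies in lane $x_0$ or $x_i$. In that case the arc is \emph{fragile}: it is Poisson with rate $\lambda$, and $v_{i-1}$ gets an additional free arc to the \emph{rescue node} of the test. Each of the $W$ tests has one rescue node.
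\item \emph{Rescue routes.} From each rescue node, a Poisson arc with rate $2\lambda$ leads to the entrance of a gate of its own. A free arc leads from the exit of this gate to the next hub.
\end{itemize}
The levels are ordered as follows: the entry, then the plays one after another, then the rescue routes, then the next hub. Within a play, the nodes $v_i$ with the same layer and the same index $i$ share a level across all lanes.

The design separates two orders of magnitude. If only one token of a test is marked, it needs rescue with probability $\delta$, and the rescue fails with probability about $\delta^2$. The risk is then of order $\delta^3$. If two tokens are marked, both need the same gate with probability $\delta^2$. Leaving a lane voluntarily also carries a risk of order $\delta^2$. The number of rounds is chosen so that risks of order $\delta^3$ remain negligible while risks of order $\delta^2$ accumulate.

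\begin{proposition}[Filter]\label{prop:filter}
The filter has depth at most $B$ and at most $B|\Gamma|$ nodes, for an integer $B=g\,(CW/\eta)^{O(1)}$. Given $\Gamma$, $\cH$ and the gate, it can be written down in time nearly linear in $B|\Gamma|$. Let $Z$ be the number of tokens that reach the sink.
\begin{itemize}
\item[(a)] If $\val(\Gamma)\ge1-\theta$, then some policy has $\Pp(Z=C)\ge1-\eta$.
\item[(b)] If $\val(\Gamma)\le1/2$, then every policy has $\Pp(Z>k)\le\eta$.
\end{itemize}
\end{proposition}
The lower bounds of Section \ref{sec:results} follow by attaching a long sequence of rentals to the sink.

\section{Conclusion}
Under SETH we have determined how the exponent of $S$ depends on the approximation guarantee in bidding-based vehicle sharing, for a fixed fleet size and bounded $\Delta$ and $\overline T$. With fixed durations, the best exponent is obtained by solving the problem exactly for a smaller fleet. With ranked bids of different durations, no fixed positive guarantee has a smaller exponent than the exact solution. These are worst-case statements. They use strongly time-varying demand, the absence of empty relocation, and many more stations than vehicles. A guarantee for a scalable learning method must therefore restrict the instances.

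Three questions remain open: {\bf 1)} whether Poisson gates of size $\poly(1/\theta)$ can be constructed, which would make the reduction in Theorem \ref{thm:pspace}(b) polynomial; {\bf 2)} what the trade-off is when the rates change slowly; and {\bf 3)} what it is when trips are confined to nearby stations in the plane.

\appendix
\section{Appendix: Technical Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\mu$ be an optimal policy, and let $K$ be the set of the $k$ vehicles with the largest expected revenues under $\mu$. Together they earn at least $(k/C)J^*$. An operator who uses only the vehicles in $K$ can simulate $\mu$ on the observed requests, keeping the other vehicles as phantoms, and dispatch the vehicles of $K$ as the simulation does.

Since durations are fixed, each real vehicle follows its simulated trajectory. For a fixed duration the rank increases with the fare. Hence $p$ real vehicles sent along a route receive the $p$ highest fares on it, which total at least what they receive in the simulation. The optimal revenue of the sub-fleet $K$ is therefore at least $(k/C)J^*$.

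Now apply backward induction to $k$ vehicles. The table has $(T+1)(S(\overline T+1))^k$ entries. At each entry at most $k\Delta$ types are relevant, and their counts may be truncated at $k$. The entry is thus an average, over at most $(k+1)^{k\Delta}$ outcomes, of a maximum over at most $(\Delta+1)^k$ decisions. By symmetry, it does not matter how the accepted customers on a route are distributed among its vehicles. The table covers all initial states, so the best sub-fleet is found with at most $C^k$ look-ups.

This computation does not use fixed durations, which proves the claim for $C=k$. The proof for utilization is the same, because the utilization of a vehicle is determined by its trajectory. \qed

\subsection{Proof of Lemma \ref{lem:embed}}
All vehicles start idle at the station of the source. A vehicle rented in period $2\ell$ is idle in period $2\ell+2$, in time for the requests at any node of higher level. Each station has requests in only one period, so a vehicle that is not rented in that period never moves again.

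The instance therefore differs from the network in two ways only. Free arcs have finite counts, and among parallel arcs the higher fares are served first. A network policy can generate these counts itself and obey the ranking, which proves the first claim.

Conversely, serving higher fares first changes no trajectory and does not reduce revenue. A network policy can thus be followed whenever every free arc has at least $C$ requests. If $N$ is Poisson with rate $\Lambda$, then $\Pp(N<C)\le\E\,2^{C-N}=2^Ce^{-\Lambda/2}$. A union bound over at most $2S$ arcs gives the second claim. Finally, the total fare always lies in $[-CS\overline F,CS\overline F]$, so the exceptional event costs at most one in expectation. \qed

\subsection{Proof of Lemma \ref{lem:gate}}
\paragraph{Step 1 (Modules)}
A \emph{module} is a network with an entrance and two terminal nodes, \emph{pass} and \emph{reject}, together with an integer random variable $Y$ determined by its capacities. Modules are built by three rules.
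\begin{itemize}
\item The basic module has a Poisson arc with rate $3$ from the entrance to pass, and a free arc from the entrance to reject. Here $Y$ is the capacity of the Poisson arc.
\item In the parallel composition of two independent modules, reject of the first is identified with the entrance of the second, and the two pass nodes are merged. Here $Y=Y'+Y''$.
\item In their series composition, pass of the first is identified with the entrance of the second, and the two reject nodes are merged. Here $Y=\min(Y',Y'')$.
\end{itemize}
In both compositions, the non-terminal nodes of the first module get lower levels than those of the second, and the terminals come last.

Two facts follow by induction over these rules. First, at most $Y$ tokens can reach pass. Second, consider a single token that takes the Poisson arc of its node whenever its capacity is positive, and the free arc otherwise. This token ends at pass if $Y\ge1$ and at reject if $Y=0$. We use pass as the exit and leave reject as a dead end. It then suffices to find a module with $\Pp(Y=0)\le\theta$ and $\Pp(Y\le1)\ge1/10$.

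\paragraph{Step 2 (Amplification)}
We construct modules $\mathcal M_i$ for which $a_i=\Pp(Y=0)$, $c_i=\Pp(Y\le1)$ and $r_i=c_i/a_i$ satisfy
\begin{equation}\label{eq:inv}
\tfrac1{10}\le c_i\le\tfrac14,\qquad 4\left(\tfrac32\right)^i\le r_i\le4\cdot2^i .
\end{equation}
The basic module $\mathcal M_0$ has $a_0=e^{-3}$ and $c_0=4e^{-3}\approx0.199$, so it satisfies \eqref{eq:inv}.

Given $\mathcal M_i$, compose two copies in parallel. The corresponding probabilities are
\[
a'=a_i^2,\qquad c'=a_i^2+2a_i(c_i-a_i)=a_i(2c_i-a_i),
\]
so $c'/a'=2r_i-1$. Since $a_ic_i\le c'\le2a_ic_i$, \eqref{eq:inv} gives $2^{-i}/400\le c'\le1/32$. Choose an integer $n_i$ with $1/8\le n_ic'\le1/4$. Then $n_i\le100\cdot2^i$. Let $\mathcal M_{i+1}$ be the series composition of $n_i$ copies of the parallel pair.

With $\phi(p)=1-(1-p)^{n_i}$ we have $a_{i+1}=\phi(a')$ and $c_{i+1}=\phi(c')$. The Bonferroni inequalities give $n_ip(1-n_ip/2)\le\phi(p)\le n_ip$. Hence $7/64\le c_{i+1}\le1/4$, and
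\[
r_{i+1}\ge\tfrac78(2r_i-1)\ge\tfrac32r_i
\]
because $r_i\ge4$. As $\phi$ is concave and $\phi(0)=0$, we also have $r_{i+1}\le c'/a'\le2r_i$. This proves \eqref{eq:inv} for $i+1$.

\paragraph{Step 3 (Size and Construction)}
By \eqref{eq:inv}, $a_i\le(2/3)^i/16$, which is at most $\theta$ for some $i=O(\log(1/\theta))$. The module $\mathcal M_i$ consists of $\prod_{j<i}2n_j=2^{O(i^2)}$ basic modules.

To find $n_j$, compute an estimate $\hat c$ within $10\%$ of $c'$ and take $n_j=\lfloor1/(5\hat c)\rfloor$. Then $1/8<2/11-1/32\le n_jc'\le2/9<1/4$. The map from $(a_j,c_j)$ to $(a_{j+1},c_{j+1})$ has Lipschitz constant $O(2^j)$, so $O(i^2)$ bits of precision suffice throughout. \qed

\subsection{Proof of Lemma \ref{lem:game}}
\paragraph{Step 1 (Checking a CNF Formula)}
Let the variables of a CNF formula be partitioned into blocks $V_1,\dots,V_m$, where $V_1$ may be empty. Suppose that the current node of token $i$ records an assignment to $V_i$. We append layers in which all arcs are free. Tokens $2,\dots,m$ move along disjoint paths, one for each assignment. A node of the head records its assignment, a bit $\sigma$, and whether it is marked. Each clause receives the following layers.
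\begin{itemize}
\item An opening layer without marks. Here $\sigma$ is set to $1$ if the assignment to $V_1$ satisfies the clause, and to $0$ otherwise.
\item One layer for each literal of the clause whose variable lies in a block $V_i$ with $i\ge2$. The marked nodes outside $G_1$ are the nodes of $G_i$ whose assignment falsifies the literal. The head may enter this layer at a marked node with $\sigma=1$, or at an unmarked node with $\sigma$ unchanged.
\item A closing layer. All nodes of $G_2$ are marked, and the node of the head is marked exactly when $\sigma=0$.
\end{itemize}
The head can set $\sigma=1$ at a literal without a clash exactly when that literal is true. So the appended layers can be traversed without a clash if and only if the joint assignment satisfies the formula.

\paragraph{Step 2 (Part (a))}
Add dummy variables so that $m$ divides $n$, and split the variables into equal blocks. Each $G_i$ begins with an unmarked binary tree of free arcs, of depth $n/m$, whose leaves are the assignments to $V_i$. Then append the layers of Step 1. Each layer of each graph has $O(2^{n/m})$ nodes. There are $\poly(n)$ layers, because the formula has $O(n^w)$ distinct clauses. The claim on the value follows from Step 1.

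\paragraph{Step 3 (Part (b))}
We use the following form of Shamir's theorem, which is what the proof in \cite{She} establishes.

\smallskip
\noindent\emph{For a quantified Boolean formula of length $n$ there are efficiently computable $s,D\le\poly(n)$ such that, for every prime $p$, there is a protocol with the following properties. In each of $s$ rounds the prover sends a polynomial over $\mathbb F_p$ of degree at most $D$ and then receives a challenge in $\mathbb F_p$. The verifier decides from the transcript in deterministic time $\poly(n,\log p)$. If the formula is true, the prover has a strategy that is accepted for every sequence of challenges. If it is false, then each transcript prefix ending in a prover message has an associated set of at most $D$ bad challenges, and every accepted transcript contains a challenge that is bad for the prefix before it.}
\smallskip

\noindent(The bad challenges are the roots of the difference between the sent polynomial and the correct one, when these differ.)

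Choose a prime $p$ with $2sDn\le p\le4sDn$. Let $x_i$ denote the bits of the $i$th message, and let $y_i=(y_{i,a})_{a\in\mathbb F_p}$ be Boolean variables. The Cook--Levin construction gives a CNF formula $\Phi(x_1,y_1,\dots,x_s,y_s,z)$ of polynomial size with the following property. It is satisfied for some $z$ if and only if each $y_i$ is the indicator vector of a single field element and the encoded transcript is accepted.

The game has the head, with $V_1=\emptyset$, and one further role for each variable of $\Phi$. The graph of a variable is a path that splits into two paths at the step where the variable is set. For $i=1,\dots,s$ the game proceeds as follows.
\begin{itemize}
\item In one step, the variables of $x_i$ are set.
\item Then two steps follow for each $a\in\mathbb F_p$. Before the first, $G_1$ has a single node. It has a chance arc with rate $1/(2sD)$ to an unmarked node, and a free arc to a marked node. We say that $a$ is \emph{offered} if the chance arc has positive capacity. In the same step $y_{i,a}$ is set, and its node for the value $1$ in the new layer is marked. No other node of that layer is marked. In the second step the two nodes of $G_1$ merge.
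\end{itemize}
Finally $z$ is set, and the layers of Step 1 for $\Phi$ are appended. There are no further marks. In a play without a clash, $\Phi$ is satisfied, and $y_{i,a}=1$ only if $a$ was offered in round $i$.

Suppose that the quantified formula is true. The player sends the prover's messages and uses the first offered element of each round as the challenge. This avoids a clash unless some round has no offer, which has probability at most $se^{-p/(2sD)}\le se^{-n}$.

Suppose that it is false. A play without a clash then requires that a bad challenge be offered in some round. The bad set of round $i$, taken to be empty if the prefix is malformed, is determined before the offers of that round are revealed. Each element is offered with probability at most $1/(2sD)$. Hence $\val(\Gamma)\le sD/(2sD)=1/2$. \qed

\subsection{Proof of Lemma \ref{lem:cover}}
For $k=m-1$, take one map for each set of $m$ lanes. It sends this set bijectively to $[m]$ and all other lanes to role $2$.

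For $k=2m^2$, choose a prime $q$ with $C\le q\le2C$. For $x_0\in[C]$ and $\alpha,\beta\in\mathbb F_q$, define $h(x_0)=1$ and
\[
h(x)=2+\big(((\alpha x+\beta)\bmod q)\bmod(m-1)\big)\qquad(x\ne x_0).
\]
There are at most $4C^3$ such maps. Given $k+1$ lanes, let $x_0$ be one of them and choose $\alpha,\beta$ uniformly at random. The roles of the other $k$ lanes are pairwise independent. Each equals a given role in $\{2,\dots,m\}$ with probability at least $\lfloor q/(m-1)\rfloor/q\ge1/(2m)$. By Chebyshev's inequality, that role is missed with probability at most $2m/k=1/m$. Some role is thus missed with probability at most $(m-1)/m<1$, so one of the maps is onto. \qed

\subsection{Proof of Proposition \ref{prop:filter}}
A round has $O((C+W)g+|\cH|C^2|\Gamma|)$ nodes and $O(C+g+W)$ levels, and all out-degrees are at most two. By \eqref{eq:param}, $R=(CW/\eta)^{O(1)}$. This gives the claims on size and construction time. Note also that $\theta\le\delta^3$, $C\le W$ and $|\cH|\le W$. We call a token \emph{lost} in a round if it starts the round but does not reach the next hub.

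\paragraph{Step 1 (Part (a))}
Suppose that all $C$ tokens are at a hub. Send one into each lane, and cross each gate by the policy of (G1).

For each play, run an optimal strategy for $\Gamma$ on the chance arcs of the lane with role $1$. Their capacities are observed whether or not a token is present. This defines a phantom path in every lane, and lanes with the same role have the same phantom path. A real token follows its phantom until it meets a fragile arc of capacity zero, and then takes the rescue route of that test. The phantom paths depend only on the chance arcs. They are therefore independent of the fragile arcs, the rescue routes and the gates.

Some entry gate fails with probability at most $C\theta$. The phantoms clash in some play with probability at most $|\cH|\theta$. Now condition on phantom paths without a clash. In each test at most one phantom uses a fragile arc, so at most one token enters the rescue route. That token is lost only if the fragile arc has capacity zero and, in addition, the first arc of the rescue route has capacity zero or its gate fails. This has probability at most $\delta(\delta^2+\theta)\le2\delta^3$.

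A round therefore loses a token with probability at most $(C+|\cH|+2W)\delta^3\le4W\delta^3$. By \eqref{eq:param},
\[
\Pp(Z<C)\le4RW\delta^3\le160\,CW\delta/\eta\le\eta .
\]

\paragraph{Step 2 (One Round in Part (b))}
Fix any policy, and condition on a history in which more than $k$ tokens reach a hub other than the sink. We claim that the next round loses a token with probability at least $\delta^2/20$.

Say that an \emph{alarm} occurs when, after the moves of some step of this round, one of the following holds.
\begin{itemize}
\item[(A1)] A token has been stranded in this round.
\item[(A2)] Two tokens have moved to the entrance of the same entry gate.
\item[(A3)] A token has moved to a rescue node.
\item[(A4)] Two tokens in different lanes have moved to tails of fragile arcs of the same test.
\end{itemize}
Condition on the history up to the first alarm. Capacities at later levels are independent of this history. In case (A1) a token is lost. In case (A2) a token is lost with probability at least $1/10$, by (G2). In case (A3) the only arc out of the rescue node has capacity zero with probability $\delta^2$. In case (A4), with probability at least $\delta^2/10$, both fragile arcs have capacity zero and the rescue gate of the test does not allow two tokens through. Then one of the two tokens is lost. In every case the conditional probability of a loss is at least $\delta^2/10$.

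It remains to show that an alarm occurs with probability at least $1/2$. Condition on the history up to the end of the entry, and suppose that no alarm has occurred. The tokens then occupy more than $k$ distinct lanes. Choose $h\in\cH$ that maps these lanes onto $[m]$, and select one occupied lane for each role. The selection includes the unique lane with role $1$.

Until an alarm occurs, the selected tokens stay in their lanes. Their moves in the play for $h$, continued along free arcs after an alarm, define a randomized strategy for $\Gamma$. Indeed, the chance arcs of this play are revealed in the same order as in $\Gamma$. All other capacities are independent of them and serve as internal randomness. If this strategy has a clash and no alarm has occurred earlier, then the test for the two clashing lanes in that layer produces (A4), unless another alarm comes first. The round thus ends without an alarm with probability at most $\val(\Gamma)\le1/2$. This proves the claim.

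\paragraph{Step 3 (All Rounds in Part (b))}
Let $Z_r$ be the number of tokens that reach hub $r$. This sequence is nonincreasing and $Z_R=Z$. By Step 2,
\[
C\ge\sum_{r=0}^{R-1}\E[Z_r-Z_{r+1}]\ge\frac{\delta^2}{20}\sum_{r=0}^{R-1}\Pp(Z_r>k)\ge\frac{R\delta^2}{20}\,\Pp(Z>k).
\]
By \eqref{eq:param}, $\Pp(Z>k)\le\eta$. \qed

\subsection{Proof of Theorem \ref{thm:unit}}\label{app:unit}
\paragraph{Step 1 (The Revenue Gap)}
Let $\Gamma$ be any game, let $\cH$ be $k$-covering, and let $\gamma\in(0,1)$ be rational. Build the filter with $\eta=\gamma/(C+3)$ and the gate of Lemma \ref{lem:gate}. Attach to its sink a path of $M=\lceil CB/\eta\rceil$ free arcs. Give every arc fare one and apply Lemma \ref{lem:embed}. The result is a unit instance.

If $\val(\Gamma)\ge1-\theta$, then $J^*\ge(1-\eta)CM-1$ by Proposition \ref{prop:filter}(a). The revenue is always at most $CB+MZ$. So if $\val(\Gamma)\le1/2$, then $J^*\le CB+(k+\eta C)M$ by Proposition \ref{prop:filter}(b). Since $1\le CB\le\eta M$, we obtain
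\begin{equation}\label{eq:gap}
\val(\Gamma)\ge1-\theta\ \Longrightarrow\ J^*\ge(C-\gamma)M,\qquad
\val(\Gamma)\le\tfrac12\ \Longrightarrow\ J^*\le(k+\gamma)M .
\end{equation}

\paragraph{Step 2 (The Running Time)}
We may assume that $\epsilon<1$. Let $m=\lceil\rho C\rceil\ge2$ and $k=m-1$, so that $k<\rho C$. Fix a rational $\gamma$ with $0<\gamma\le(\rho C-k)/3$. Then $\rho(C-\gamma)\ge k+2\gamma$.

Given a $w$-CNF formula with $n$ variables, apply Step 1 to the game of Lemma \ref{lem:game}(a) and the first family of Lemma \ref{lem:cover}. By \eqref{eq:gap}, a solution of $\APX(\rho)$ is at least $(k+2\gamma)M$ if the formula is satisfiable, and at most $(k+\gamma)M$ otherwise.

Here $W$ and $1/\theta$ are polynomial in $n$. Hence $g$, $B$ and $M$ are at most $2^{O(\log^2n)}$, and
\begin{equation}\label{eq:size}
S\le2^{n/m+O(\log^2n)},\qquad T\le2^{O(\log^2n)}.
\end{equation}
The instance is constructed in time $2^{n/m+O(\log^2n)}$. An algorithm with running time $O(S^{m-\epsilon}T^b)$ would therefore decide satisfiability in time $2^{(1-\epsilon/m)n+o(n)}$. Since $\epsilon/m$ does not depend on $w$, this contradicts SETH. \qed

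\subsection{Proof of Theorem \ref{thm:rank}}
Let $\nu=\lceil8C^2/\rho\rceil$, let $N$ be Poisson with rate $\nu$, and put $f(z)=\E(z-N)^+$. For $i\le C-2$ we have $\Pp(N=i)\le(C/\nu)\Pp(N=i+1)$. Therefore
\begin{equation}\label{eq:f}
f(C-1)\le C\,\Pp(N\le C-2)\le\frac{C^2}{\nu}\,\Pp(N\le C-1)\le\frac\rho8f(C).
\end{equation}
Also $f(C)\ge e^{-\nu}$. Fix a rational $\eta$ with $0<\eta\le\rho e^{-\nu}/(8(C+1))$.

Given a $w$-CNF formula, build the filter for the game of Lemma \ref{lem:game}(a), with $m=C$, $k=C-1$ and the gate of Lemma \ref{lem:gate}. Let $M=\lceil C(B+3)/\eta\rceil$. Attach to the sink a path of $M+1$ free arcs on consecutive levels. Give every arc fare one and apply Lemma \ref{lem:embed} with $\overline F=3$.

On the route of the first arc of this path, and in the same period, add one type with duration $2$, fare $3$ and rate $\nu$. Let $N$ be its count, which is independent of $Z$. These customers have rank $3/2$, so they are served before the customers of rank $1$ on that route. A vehicle that carries one of them becomes idle one period after the next requests on the path, and is stranded. Hence at most $(Z-N)^+$ vehicles can use the last $M$ arcs.

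If the formula is unsatisfiable, Proposition \ref{prop:filter}(b) and \eqref{eq:f} give
\[
J^*\le C(B+3)+M\big(f(C-1)+\eta C\big)\le M\Big(\frac\rho8f(C)+\eta(C+1)\Big)\le\frac\rho4f(C)M .
\]
If it is satisfiable, follow the policy of Proposition \ref{prop:filter}(a), dispatch all vehicles from the sink, and send those that arrive in time along the path. With unlimited free arcs this earns at least $(1-\eta)f(C)M$. The exceptional event of Lemma \ref{lem:embed} costs at most one. Since $\eta\le1/8$ and $1\le\eta M\le f(C)M/8$,
\[
J^*\ge(1-\eta)f(C)M-1\ge\tfrac12f(C)M .
\]
So a solution of $\APX(\rho)$ is at least $\rho f(C)M/2$ in the satisfiable case, and at most half of that otherwise. As $\nu$ and $\eta$ are constants, \eqref{eq:size} holds with $m=C$. The proof concludes as in Section \ref{app:unit}. \qed

\subsection{Proof of Theorem \ref{thm:pspace}}
Given a quantified Boolean formula of length $n$, take the game of Lemma \ref{lem:game}(b), which has $m=\poly(n)$ roles. Put
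\[
k=2m^2,\qquad C=(2k+2)^{\lceil1/\epsilon\rceil},\qquad\gamma=\tfrac12,\qquad\eta=\frac{\gamma}{C+3},
\]
and use the second family of Lemma \ref{lem:cover}. Then $C$, $W$ and $1/\theta$ are polynomial in $n$. For all sufficiently large $n$, a true formula therefore gives $\val(\Gamma)\ge1-\theta$. Moreover,
\begin{equation}\label{eq:sep}
C^{-(1-\epsilon)}(C-\gamma)\ge C^\epsilon/2\ge k+1=(k+\gamma)+\tfrac12 .
\end{equation}
On any instance that satisfies \eqref{eq:gap}, a solution of $\APX(C^{-(1-\epsilon)})$ thus decides the formula.

\paragraph{Part (b)}
Step 1 of Section \ref{app:unit} gives a unit instance that satisfies \eqref{eq:gap}, in time $2^{O(\log^2n)}$.

\paragraph{Part (a)}
Call a path of two arcs an \emph{ideal gate} if its first arc has deterministic capacity one and its second arc is free. This is a $\theta$-gate for every $\theta$. Build the filter with ideal gates, so that $B=\poly(n)$, and attach a path of $M=\lceil CB/\eta\rceil$ free arcs. Give fare one to all arcs outside the gates, and call the moves along them \emph{ordinary}.

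Let $H=4C(B+M)$, and choose an integer $K$ with $0\le K-(1-e^{-1})H\le2$. Replace every ideal gate by a \emph{priced gate}. Its first arc is free and has fare $-K$. Its second arc is replaced by two parallel arcs: a free arc with fare $0$, and a Poisson arc with rate $1$ and fare $H$.

Suppose that $j$ tokens cross the first arc of a priced gate. They do so before the Poisson capacity is revealed. If $j=1$, the expected net fare in the gate is at most $(1-e^{-1})H-K\le0$. It is at least $-2$ if the token takes the fare $H$ whenever it can. If $j\ge2$, the expected net fare is at most $H-2K\le-H/4$, and we say that the gate is \emph{overloaded}.

If $\val(\Gamma)\ge1-\theta$, follow the policy of Proposition \ref{prop:filter}(a) for ideal gates, and let each token that enters a gate complete the crossing at the best available fare. No gate is overloaded, and there are at most $CB$ crossings. After applying Lemma \ref{lem:embed},
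\[
J^*\ge(1-\eta)CM-2CB-1\ge(C-\gamma)M .
\]

If $\val(\Gamma)\le1/2$, let $\mu$ be any policy of the priced network. Let $A$ be the event that it overloads a gate, and let $X$ be its number of ordinary moves. Summing the conditional expectations over the gates shows that its revenue is at most $\E X-(H/4)\Pp(A)$.

Let $\mu'$ follow $\mu$ but stop all tokens just before the first overload, and let $X'$ be its number of ordinary moves. We have $X=X'$ outside $A$, and $X\le C(B+M)=H/4$ always. So the revenue of $\mu$ is at most $\E X'$. The policy $\mu'$ is a randomized policy for the network with ideal gates. Proposition \ref{prop:filter}(b) gives
\[
\E X'\le CB+(k+\eta C)M\le(k+\gamma)M .
\]
Thus the instance obtained from Lemma \ref{lem:embed} satisfies \eqref{eq:gap}. It is constructed in polynomial time, its durations are all one, it has $\Delta\le2$, and its fares are polynomially bounded integers. \qed

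\subsection{Proof of Corollary \ref{cor}}
A rental of duration one contributes $1$ to $\sum_{t,i}\tau^i_t$, and a rental of duration two contributes $2+1=3$. In the instances of Theorems \ref{thm:unit}, \ref{thm:rank} and \ref{thm:pspace}(b) these contributions equal the fares, so $U(\mu)=J(\mu)$ for every policy. Each of the three proofs gives a lower bound on $J^*$ for true formulas, and an upper bound for false formulas that is strictly below $\rho$ times this lower bound. Here $\rho=C^{-(1-\epsilon)}$ in Theorem \ref{thm:pspace}. Taking $\overline U$ equal to the lower bound, or a rational number slightly below it, proves the claim for $\FS(\rho)$.

In the instances of Theorems \ref{thm:unit} and \ref{thm:rank}, the revenue of an episode lies in $[0,2CM]$. The expected revenues of a $\rho$-controller for satisfiable and for unsatisfiable formulas are separated by a constant multiple of $M$. By Hoeffding's inequality, a constant number of independent runs distinguishes the two cases with probability at least $2/3$. The requests of a run can be sampled, with negligible error in total variation, in time $S\poly(n)$. By \eqref{eq:size}, a controller that beats the stated bounds would contradict randomized SETH.

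In the instances of Theorem \ref{thm:pspace}(a), the revenue of an episode is polynomially bounded, and \eqref{eq:sep} gives a separation of at least $M/2$. Polynomially many runs of a polynomial-time controller would therefore decide the quantified formula with bounded error. \qed

\end{document}
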